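\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\zh}{z^{k+\frac12}}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the sublinear rates for variants of the alternating minimization method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating minimization (AM) treats a convex function of two blocks of variables one block at a time. Zhang and Cheng proved $\mathcal{O}(1/k)$ rates for four variants of this method. We give one short proof of all four theorems. Each iteration is described by a single separable surrogate, which may depend on the newly computed block. Completing a square then shows that the iteration satisfies the basic inequality of the proximal point method, and the rate follows from a telescoping sum. The proof needs no sufficient decrease estimate, no cost-to-go estimate and no lemma on nonlinear recursions. It works under the original assumptions and improves each of the four bounds by a factor of at least four.
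\end{abstract}

\section{Introduction}
Consider the two-block convex problem
\begin{equation}\label{problem}
\Min_{x\in\RR^{n_1},\,y\in\RR^{n_2}}\ \Psi(x,y):=f(x)+H(x,y)+g(y),
\end{equation}
in which only the coupling term $H$ has to be differentiable. The alternating minimization (AM) method minimizes $\Psi$ exactly in $x$ and then in $y$; Beck \cite{beck} proved an $\mathcal{O}(1/k)$ rate for it. Adding proximal terms, as in \cite{abrs}, gives the augmented AM (AAM) method
\begin{subequations}\label{aam}
\begin{align}
x^{k+1}&\in\argmin_x\{f(x)+H(x,y^k)+\tfrac{c_k}{2}\|x-x^k\|^2\},\\
y^{k+1}&\in\argmin_y\{g(y)+H(x^{k+1},y)+\tfrac{d_k}{2}\|y-y^k\|^2\}.
\end{align}
\end{subequations}
Three other variants share the linearized step
\begin{equation}\label{xstep}
x^{k+1}\in\argmin_x\{f(x)+\langle\nabla_xH(x^k,y^k),x\rangle+\tfrac{c_k}{2}\|x-x^k\|^2\}
\end{equation}
and differ in the step that follows it:
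\begin{subequations}\label{ystep}
\begin{align}
\text{AM-variant-I:}\quad y^{k+1}&\in\argmin_y\{g(y)+H(x^{k+1},y)\},\label{yI}\\
\text{AM-variant-II:}\quad y^{k+1}&\in\argmin_y\{g(y)+\langle\nabla_yH(x^k,y^k),y\rangle+\tfrac{d_k}{2}\|y-y^k\|^2\},\\
\text{PALM:}\quad y^{k+1}&\in\argmin_y\{g(y)+\langle\nabla_yH(x^{k+1},y^k),y\rangle+\tfrac{d_k}{2}\|y-y^k\|^2\}.
\end{align}
\end{subequations}
The last is the proximal alternating linearized minimization method of \cite{bst}. The first two names come from Zhang and Cheng \cite{zc}, whose main results are explicit $\mathcal{O}(1/k)$ bounds for these four schemes.

The usual proof of such a bound has three parts. One bounds the decrease of $\Psi$ from below by the squared step length, bounds the remaining gap from above by the step length, and solves the resulting recursion $A_k-A_{k+1}\ge\alpha A_{k+1}^2$. In \cite{zc} the two estimates are derived for each scheme in turn, and the recursion is handled by a lemma from \cite{beck}. The most economical unified proof that we know, by Hong, Wang, Razaviyayn and Luo \cite{hwrl}, has the same three parts. It allows many blocks but uses Lipschitz bounds that are uniform over the feasible set. Further treatments are \cite{st} for PALM and \cite{both,chewi} for exact minimization.

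For methods that update all variables at once there is a shorter argument, due to Nesterov \cite[Theorem 4]{nes13} and extended to general surrogates by Mairal \cite[Section 2]{mairal}. With $z=(x,y)$, it obtains the rate from the single inequality
\begin{equation}\label{key}
\Psi(z^{k+1})\le\Psi(z)+\tfrac M2\|z-z^k\|^2\qquad\text{for all }z.
\end{equation}
This covers AM-variant-II, which is a proximal gradient method. For AM-variant-I one adds the observation, used in \cite{beck,zc}, that $y^k$ is already optimal for $x^k$; compare also the variational surrogates of \cite{mairal}.

In this paper we show that AAM and PALM satisfy \eqref{key} as well, so that one argument serves all four schemes. Mairal's surrogates agree with $\Psi$ to first order at $z^k$. We give up this requirement and let the surrogate depend on $x^{k+1}$. The price is an error proportional to $\|x-x^{k+1}\|\,\|y-y^k\|$, and the strong convexity of the $x$-subproblem pays for it.

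Section 2 proves two elementary facts and defines the surrogates. Section 3 states the results and outlines the argument. Sections 4 and 5 contain two applications and a comparison with earlier proofs. The complete proof is in Section 6.

\section{Mathematical Preliminaries}
We write $z^k=(x^k,y^k)$, $\zh=(x^{k+1},y^k)$ and $D=\dom f\times\dom g$. All norms are Euclidean.

\subsection{Basic properties}
We use the descent lemma and the first-order optimality condition, both standard (see, e.g., \cite{nes04,nes13}). Below, $U\subseteq\RR^n$ is convex and $h$ is continuously differentiable on $U$.

\begin{lemma}\label{descent}
If $\nabla h$ is $L$-Lipschitz on $U$, then $h(u)\le h(w)+\langle\nabla h(w),u-w\rangle+\frac L2\|u-w\|^2$ for $u,w\in U$.
\end{lemma}
\begin{proof}
Integrate $\langle\nabla h(w+t(u-w))-\nabla h(w),u-w\rangle\le tL\|u-w\|^2$ over $t\in[0,1]$.
\end{proof}

\begin{lemma}\label{lin}
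Let $\sigma:U\to\RR$ be convex. If $w$ minimizes $\sigma+h$ on $U$, then $w$ minimizes $\sigma+\langle\nabla h(w),\cdot\rangle$ on $U$.
\end{lemma}
\begin{proof}
For $u\in U$ and $t\in(0,1]$, minimality and convexity give $0\le t(\sigma(u)-\sigma(w))+h(w+t(u-w))-h(w)$. Divide by $t$ and let $t\to0$.
\end{proof}

\subsection{Uniform surrogate expressions}
For AM-variant-I we set $d_k=0$. To the $k$th iteration of each scheme we attach the function
\begin{equation}\label{Q}
Q_k(z)=f(x)+H_k(z)+g(y)+\tfrac{c_k}{2}\|x-x^k\|^2+\tfrac{d_k}{2}\|y-y^k\|^2,\qquad z\in D,
\end{equation}
where $H_k$ is the following model of $H$:
\begin{align*}
\text{AM-variants I, II:}\quad H_k(z)&=H(z^k)+\langle\nabla H(z^k),z-z^k\rangle,\\
\text{AAM:}\quad H_k(z)&=H(x^{k+1},y)+\langle\nabla_xH(\zh),x-x^{k+1}\rangle,\\
\text{PALM:}\quad H_k(z)&=H(z^k)+\langle\nabla_xH(z^k),x-x^k\rangle+\langle\nabla_yH(\zh),y-y^k\rangle.
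\end{align*}
In every case $Q_k$ is a convex function of $x$ plus a convex function of $y$. We call these its $x$-part and its $y$-part, ignoring additive constants.

\section{Main results}

\subsection{Assumptions and convergence results}
The following two assumptions, taken from \cite{zc}, are in force throughout.

\begin{assumption}
Both $f$ and $g$ are proper, lower semicontinuous and convex, and $H$ is convex and continuously differentiable on $D$.
\end{assumption}

\begin{assumption}
Problem \eqref{problem} has a nonempty solution set $Z^*$, with optimal value $\Psi^*$. For the starting point $z^0\in D$, the set $S=\{z\in D:\Psi(z)\le\Psi(z^0)\}$ is compact.
\end{assumption}

Thus $R=\max\{\|z-z^*\|:z\in S,\ z^*\in Z^*\}$ is finite. As in \cite{zc}, we denote by $L_1(y)$, $L_2(x)$, $L_3(y)$, $L_4(x)$ and $L_5$ Lipschitz constants of the maps
\[
\nabla_xH(\cdot,y),\qquad\nabla_yH(x,\cdot),\qquad\nabla_yH(\cdot,y),\qquad\nabla_xH(x,\cdot)\qquad\text{and}\qquad\nabla H,
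\]
respectively. Each case below assumes the existence of only those constants that it mentions.

\begin{theorem}[The convergence rate of the four variants]\label{main}
Let $\{z^k\}$ be generated by one of the four schemes, with $0<\mu\le c_k\le\nu$ and $0\le d_k\le\nu$. Suppose that the corresponding condition holds for all $k\ge0$:
\begin{center}
\begin{tabular}{ll}
AM-variant-I: & $c_k\ge L_1(y^k)$, and $\kappa=0$;\\
AM-variant-II: & $c_k,d_k\ge L_5$, and $\kappa=0$;\\
AAM: & $\kappa\ge L_4(x^{k+1})$;\\
PALM: & $c_k\ge L_1(y^k)$, $d_k\ge L_2(x^{k+1})$, and $\kappa\ge L_3(y^k)$.
\end{tabular}
\end{center}
Then, with $M=\nu+\kappa^2/\mu$,
\[
\Psi(z^k)-\Psi^*\le\frac{2MR^2}{k}\qquad\text{for all }k\ge2.
\]
\end{theorem}

The theorems of \cite{zc} are phrased in terms of positive bounds that hold along the iterates:
\[
\lambda_1^-\le L_1(y^k)\le\lambda_1^+,\qquad\lambda_2^-\le L_2(x^k)\le\lambda_2^+,\qquad L_3(y^k)\le\lambda_3^+,\qquad L_4(x^k)\le\lambda_4^+.
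\]
Put $\lambda^-=\min\{\lambda_1^-,\lambda_2^-\}$, $\lambda^+=\max\{\lambda_1^+,\lambda_2^+\}$ and $\eta=\lambda^-/2$.

\begin{corollary}[Theorems 1--4 of \cite{zc}]\label{cor}
Take a scheme, its parameters and the constant $C$ from one row of the table, and assume the bounds that occur in that row.
\begin{center}
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{llc}
\hline
Scheme & Parameters & $C$\\
\hline
AM-variant-I & $c_k=\gamma L_1(y^k)$, \ $\gamma>1$ & $\dfrac{8(\gamma\lambda_1^+)^2}{(\gamma-1)\lambda_1^-}$\\
AM-variant-II & $c_k=\gamma L_1(y^k)$, \ $d_k=\gamma L_2(x^k)$, \ $\gamma>L_5/\eta$ & $\dfrac{4(\gamma\lambda^+)^2}{\gamma\eta-L_5}$\\
AAM & $0<\rho_1\le c_k,d_k\le\rho_2$ & $\dfrac{8(\rho_2+\lambda_4^+)^2}{\rho_1}$\\
PALM & $c_k=\gamma L_1(y^k)$, \ $d_k=\gamma L_2(x^{k+1})$, \ $\gamma>1$ & $\dfrac{8(\gamma\lambda^++\lambda_3^+)^2}{(\gamma-1)\lambda^-}$\\[1ex]
\hline
\end{tabular}
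\end{center}
Then, for every $k\ge2$,
\[
\Psi(z^k)-\Psi^*\le\frac{CR^2}{4k}\le\max\left\{\left(\frac12\right)^{(k-1)/2}(\Psi(z^0)-\Psi^*),\ \frac{CR^2}{k-1}\right\}.
\]
\end{corollary}

The last expression is the bound stated in \cite{zc}.

\subsection{Proof sketch}
The schemes enter the proof through two properties of their surrogates:
\begin{description}
\item[(a)] $Q_k$ has a minimizer whose first block is $x^{k+1}$, and $\Psi(z^{k+1})\le\min Q_k$.
\item[(b)] $H_k(z)\le H(z)+\kappa\|x-x^{k+1}\|\,\|y-y^k\|$ for all $z\in D$.
\end{description}
By (a) and strong convexity, $Q_k(z)$ exceeds $\Psi(z^{k+1})$ by at least $\frac{\mu}{2}\|x-x^{k+1}\|^2$. This surplus reduces the error in (b) to $\frac{\kappa^2}{2\mu}\|y-y^k\|^2$, which gives \eqref{key}. Testing \eqref{key} on the segment from $z^k$ to a solution gives the rate.

\section{Applications}
The first application is the original AM method. Suppose that $L_1(y^k)\le\nu$, and take the surrogate of AM-variant-I with $c_k=\nu$. For $k\ge1$ and $z\in D$,
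\[
\Psi(z^{k+1})\le\Psi(x,y^k)\le Q_k(x,y^k)\le Q_k(z)\le\Psi(z)+\tfrac\nu2\|x-x^k\|^2.
\]
These inequalities follow, in order, from exact minimization, Lemma \ref{descent}, Lemma \ref{lin} applied to the step that produced $y^k$, and the convexity of $H$. Since AM does not increase $\Psi$, Step 4 of Section \ref{proofmain} gives $\Psi(z^k)-\Psi^*\le2\nu R^2/k$ for $k\ge2$. This recovers the $\mathcal{O}(1/k)$ rate of \cite{beck}.

The second is the penalized composite model of \cite{beck,zc}, in which $H(x,y)=\frac\rho2\|Ax-y\|^2$ with $\rho>0$ and $A\ne0$. Here $L_1=\rho\|A\|^2$. Theorem \ref{main} allows AM-variant-I to run with $c_k=\rho\|A\|^2$, that is, with $\gamma=1$, and bounds its gap by $2\rho\|A\|^2R^2/k$. The constant $C$ of \cite{zc} blows up as $\gamma\to1$, and its least value, at $\gamma=2$, is $32\rho\|A\|^2$.

\section{Discussion}
The three-part proofs in \cite{zc,hwrl} compare both the decrease and the gap with the step length. Our proof makes neither comparison. This is why it needs no margin $\gamma>1$, and why its recursion is linear and can simply be summed, with no case distinction and no geometric term. It also settles a small point about AM-variant-I. The argument in \cite{zc} uses the optimality of $y^k$ for $x^k$ at $k=0$ too, which requires a suitable starting point; here $z^0\in D$ is arbitrary.

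The passage from \eqref{key} to a rate belongs to \cite{nes13,mairal}, and we carry it out with the weights familiar from the Frank--Wolfe method \cite{jaggi}. The first inequality of Step 3 below is the usual three-point inequality for proximal steps \cite{ct}. Related estimates for a whole sweep have recently been obtained for quadratic $H$ \cite{park} and, in expectation, for randomly permuted coordinates \cite{rpcd}; the latter work also compares a sweep with a joint proximal step. What we add is the choice of surrogates for AAM and PALM, together with property (b). These yield \eqref{key} from Lipschitz constants that are controlled only along the iterates.

\section{Proof details}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}
\textbf{Step 1: property (a).} We prove it for all $k\ge0$, except for $k=0$ in AM-variant-I.

\emph{AM-variant-II and PALM.} The two parts of $Q_k$ are the objectives of the two subproblems, so $z^{k+1}$ minimizes $Q_k$. The inequality $\Psi(z^{k+1})\le Q_k(z^{k+1})$ comes from Lemma \ref{descent}. For AM-variant-II, apply it to $H$. For PALM, apply it to each block and add the results:
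\begin{align*}
H(\zh)&\le H(z^k)+\langle\nabla_xH(z^k),x^{k+1}-x^k\rangle+\tfrac{c_k}{2}\|x^{k+1}-x^k\|^2,\\
H(z^{k+1})&\le H(\zh)+\langle\nabla_yH(\zh),y^{k+1}-y^k\rangle+\tfrac{d_k}{2}\|y^{k+1}-y^k\|^2.
\end{align*}

\emph{AAM.} The point $x^{k+1}$ minimizes the $x$-part by Lemma \ref{lin} with $h=H(\cdot,y^k)$, and $y^{k+1}$ minimizes the $y$-part by definition. Since $H_k(z^{k+1})=H(z^{k+1})$, we have $\Psi(z^{k+1})\le Q_k(z^{k+1})$.

\emph{AM-variant-I.} The point $x^{k+1}$ minimizes the $x$-part, and \eqref{yI} and Lemma \ref{descent} give
\[
\Psi(z^{k+1})\le\Psi(\zh)\le Q_k(\zh).
\]
If $k\ge1$, then $y^k$ minimizes $g+H(x^k,\cdot)$, so it minimizes the $y$-part by Lemma \ref{lin}. Hence $\zh$ minimizes $Q_k$. For $k=0$ we need only that $\Psi(z^1)\le Q_0(z^{\frac12})\le Q_0(z^0)=\Psi(z^0)$.

\medskip\noindent
\textbf{Step 2: property (b).} For AM-variants I and II, $H_k\le H$ by convexity. For AAM, convexity gives $H(z)\ge H(x^{k+1},y)+\langle\nabla_xH(x^{k+1},y),x-x^{k+1}\rangle$, and therefore
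\[
H_k(z)-H(z)\le\langle\nabla_xH(x^{k+1},y^k)-\nabla_xH(x^{k+1},y),\,x-x^{k+1}\rangle\le\kappa\|y-y^k\|\,\|x-x^{k+1}\|.
\]
For PALM, convexity gives both $H(z^k)+\langle\nabla_xH(z^k),x-x^k\rangle\le H(x,y^k)$ and $H(z)\ge H(x,y^k)+\langle\nabla_yH(x,y^k),y-y^k\rangle$, and therefore
\[
H_k(z)-H(z)\le\langle\nabla_yH(x^{k+1},y^k)-\nabla_yH(x,y^k),\,y-y^k\rangle\le\kappa\|x-x^{k+1}\|\,\|y-y^k\|.
\]

\medskip\noindent
\textbf{Step 3: properties (a) and (b) imply \eqref{key}.} Let $h(z)=\frac{c_k}{2}\|x-x^{k+1}\|^2$. The function $\sigma=Q_k-h$ is convex, because $\|x-x^k\|^2-\|x-x^{k+1}\|^2$ is affine. Both $h$ and $\nabla h$ vanish at the minimizer in (a), so Lemma \ref{lin} gives $\min\sigma=\min Q_k\ge\Psi(z^{k+1})$. Together with (b), this yields, for all $z\in D$,
\begin{align*}
\Psi(z^{k+1})&\le Q_k(z)-\tfrac{c_k}{2}\|x-x^{k+1}\|^2\\
&\le\Psi(z)+\tfrac\nu2\|z-z^k\|^2+\kappa\|x-x^{k+1}\|\,\|y-y^k\|-\tfrac\mu2\|x-x^{k+1}\|^2\\
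&\le\Psi(z)+\tfrac M2\|z-z^k\|^2,
\end{align*}
where the last line uses $\kappa rs-\frac\mu2r^2\le\frac{\kappa^2}{2\mu}s^2$.

\medskip\noindent
\textbf{Step 4: the rate.} Taking $z=z^k$ in \eqref{key} gives $\Psi(z^{k+1})\le\Psi(z^k)$; for the first iteration of AM-variant-I this was checked in Step 1. So all iterates lie in $S$. Fix $z^*\in Z^*$ and put $A_k=\Psi(z^k)-\Psi^*$. For $k\ge1$, take $z=(1-t)z^k+tz^*$ in \eqref{key}, with $t=\frac{2}{k+1}\le1$. Since $\Psi$ is convex and $\|z-z^k\|\le tR$,
\[
A_{k+1}\le\frac{k-1}{k+1}A_k+\frac{2MR^2}{(k+1)^2},\qquad\text{hence}\qquad k(k+1)A_{k+1}\le(k-1)kA_k+2MR^2.
\]
For $n\ge2$, summing over $k=1,\dots,n-1$ gives $(n-1)nA_n\le2(n-1)MR^2$, that is, $A_n\le2MR^2/n$. \qed

\subsection{Proof of Corollary \ref{cor}}
In the four rows, Theorem \ref{main} applies with $(\mu,\nu,\kappa)$ equal to
\[
(\gamma\lambda_1^-,\gamma\lambda_1^+,0),\qquad(\gamma\lambda^-,\gamma\lambda^+,0),\qquad(\rho_1,\rho_2,\lambda_4^+),\qquad(\gamma\lambda^-,\gamma\lambda^+,\lambda_3^+),
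\]
respectively. For the second row, note that $c_k,d_k\ge\mu=2\gamma\eta>2L_5$. In every row $C\ge8(\nu+\kappa)^2/\mu$, and this is at least $8M$ because $\nu\ge\mu$. Hence $2MR^2/k\le CR^2/(4k)$. \qed

\begin{thebibliography}{99}

\bibitem{abrs} H. Attouch, J. Bolte, P. Redont and A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--{\L}ojasiewicz inequality, \emph{Math. Oper. Res.} 35 (2010), 438--457.

\bibitem{beck} A. Beck, On the convergence of alternating minimization for convex programming with applications to iteratively reweighted least squares and decomposition schemes, \emph{SIAM J. Optim.} 25 (2015), 185--209.

\bibitem{bst} J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, \emph{Math. Program.} 146 (2014), 459--494.

\bibitem{both} J. W. Both, On the rate of convergence of alternating minimization for non-smooth non-strongly convex optimization in Banach spaces, arXiv:1911.00404.

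\bibitem{ct} G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, \emph{SIAM J. Optim.} 3 (1993), 538--543.

\bibitem{chewi} S. Chewi, Lectures on optimization, arXiv:2605.07006, Section 11.2.

\bibitem{hwrl} M. Hong, X. Wang, M. Razaviyayn and Z.-Q. Luo, Iteration complexity analysis of block coordinate descent methods, \emph{Math. Program.} 163 (2017), 85--114; arXiv:1310.6957.

\bibitem{jaggi} M. Jaggi, Revisiting Frank--Wolfe: projection-free sparse convex optimization, \emph{Proc. ICML}, 2013.

\bibitem{mairal} J. Mairal, Optimization with first-order surrogate functions, \emph{Proc. ICML}, 2013; arXiv:1305.3120.

\bibitem{nes04} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.

\bibitem{nes13} Y. Nesterov, Gradient methods for minimizing composite functions, \emph{Math. Program.} 140 (2013), 125--161.

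\bibitem{park} J. Park, A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization, arXiv:2612.49630.

\bibitem{st} R. Shefi and M. Teboulle, On the rate of convergence of the proximal alternating linearized minimization algorithm for convex problems, \emph{EURO J. Comput. Optim.} 4 (2016), 27--46.

\bibitem{rpcd} \emph{Tight complexity of randomly permuted coordinate descent}, preprint, arXiv:2612.09654.

\bibitem{zc} H. Zhang and L. Cheng, Variants of alternating minimization method with sublinear rates of convergence for convex optimization, arXiv:1411.7120.

\end{thebibliography}

\end{document}
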